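\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A greedy proof of the one-shot achievable region for source coding with a helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Warsi's one-shot achievable rate region for source coding with a helper over finite alphabets, with the original constants. The helper's codewords are chosen greedily. Each new codeword closes at least a fraction $2^{-D}$ of the remaining gap to a target success probability, where $D$ is the smooth max R\'enyi divergence. This one estimate replaces the random codebook and its covering analysis. The only other ingredient is the usual union bound for binning.
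\end{abstract}

\section{Introduction}
One-shot information theory asks what can be achieved from a single sample of a source, with no independence or stationarity to rely on. One of its basic network problems is source coding with a helper: correlated variables $X$ and $Y$ are encoded separately, and the decoder has to recover only $X$. For memoryless sources the optimal rates were found by Wyner \cite{wyner} and by Ahlswede and K\"orner \cite{ak}. Warsi \cite[Theorem 1]{warsi13} gave a one-shot achievable region for finite alphabets in terms of smooth R\'enyi quantities.

The main work in this problem is the construction of the helper's code. The proof in Ref.~\cite{warsi13} follows Wyner. It draws a random codebook, defines a set of good pairs by a threshold, controls that set by Markov's inequality, and estimates the probability that every codeword misses it. Yang and Qiu \cite{yq}, and Kostina and Verd\'u \cite{kv}, treat related problems by selecting the best word of a random codebook and integrating such a covering estimate over all thresholds. Further non-asymptotic bounds for the helper problem appear in Refs.~\cite{verdu,um}.

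Another approach is to let the helper simulate a test channel $P_{U|Y}$. Watanabe et al.\ \cite{wkt} do so by channel resolvability, Warsi \cite[Theorem 5]{warsi16} by a sampling lemma, and Anshu et al.\ \cite{ajw} by the convex-split lemma. Rejection sampling, the stochastic likelihood coder \cite{yag} and the Poisson matching lemma \cite{la} are general tools of a similar kind. Here one has to analyse the output of a randomized encoder and then fix its randomness.

In this work we reprove the theorem of Ref.~\cite{warsi13} by asking only how much \emph{one more codeword} helps. The answer is the three-line estimate \eqref{step} below. There is no random codebook, threshold, covering lemma or channel simulation, and the distribution of the selected codeword is never computed. No cited result is used in the proof.

The greedy argument behind \eqref{step} is classical in combinatorial optimization. See Lov\'asz \cite{lovasz} for set cover, Cornu\'ejols et al.\ \cite{cfn} for facility location, whose objective has the same form as ours, and Nemhauser et al.\ \cite{nwf} for submodular functions. The closest use in information theory that we know of is by Barman and Fawzi \cite{bf}, who compare greedy channel codes with a linear program. Ahlswede and K\"orner \cite{ak} already used a maximal code construction in the memoryless helper problem. Our contribution is to observe that the function attaining the smooth max divergence is exactly the fractional solution which the greedy argument needs. The binning step is the standard one of Cover \cite{cover}.

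Section \ref{notation} fixes the notation and Section \ref{smooth} recalls the two smooth quantities. Section \ref{helper} proves an error bound for arbitrary code sizes and obtains the rate region from it by substitution.

\section{Notations}
\label{notation}
All alphabets are finite, and letters of probability zero are discarded. The variables $X,Y,U$ take values in $\cX,\cY,\cU$. We write $[1:M]$ for $\{1,\dots,M\}$ and $t^+$ for $\max\{t,0\}$. The symbols $\log$ and $\ln$ denote the binary and the natural logarithm. For a probability mass function (pmf) $P$ on $\cZ$ and $\delta\in[0,1)$, let
\[
\cB^{\delta}(P):=\Big\{\phi:\ 0\le\phi\le P,\ \sum_{z\in\cZ}\phi(z)\ge1-\delta\Big\},
\]
where inequalities between functions hold pointwise.

\section{Smooth max R\'enyi entropy and divergence}
\label{smooth}
We use the same quantities as Ref.~\cite{warsi13}. They go back to Renner and Wolf \cite{rw} and to Datta \cite{datta}.

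\begin{definition}(Conditional smooth max R\'enyi entropy)
\label{defH}
For $(X,U)\sim P_{XU}$ and $\delta\in[0,1)$,
\[
H_0^{\delta}(X|U):=\min_{Q\in\cB^{\delta}(P_{XU})}\log\max_{u}|\{x:Q(x,u)>0\}|.
\]
\end{definition}

\begin{definition}(Smooth max R\'enyi divergence)
\label{defD}
Let $P,R$ be pmfs on $\cZ$ with $R(z)>0$ whenever $P(z)>0$. For $\delta\in[0,1)$,
\[
D_\infty^{\delta}(P\|R):=\log\min_{\phi\in\cB^{\delta}(P)}\ \max_{z:P(z)>0}\frac{\phi(z)}{R(z)}.
\]
\end{definition}

Both minima are attained. The first is over finitely many values, and the second is that of a continuous function on a compact set.

\section{Source coding with a helper}
\label{helper}
Let $(X,Y)\sim P_{XY}$ and let $N,M$ be positive integers.

\begin{definition}(One-shot code)
An $(N,M)$ code consists of an encoder $e_1:\cX\to[1:N]$, a helper $e_2:\cY\to[1:M]$ and a decoder $d:[1:N]\times[1:M]\to\cX$. Its rates are $\log N$ and $\log M$, and its error probability is
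\[
P_e:=\Pr\{d(e_1(X),e_2(Y))\ne X\}.
\]
\end{definition}

In Ref.~\cite{warsi13} these two rates are written $\ell^{\eps}_{\mathrm{d-enc}}(X)$ and $\ell^{\eps}_{\mathrm{d-enc}}(Y)$. For the rest of the section fix any conditional pmf $P_{U|Y}$ and let $(X,Y,U)\sim P_{XY}P_{U|Y}$, so that $X\to Y\to U$ is a Markov chain.

\begin{theorem}
\label{bound}
Let $\alpha,\beta\in[0,1)$, and put
\[
L:=2^{H_0^{\alpha}(X|U)},\qquad K:=2^{D_\infty^{\beta}(P_{UY}\|P_U\times P_Y)}.
\]
For all positive integers $N,M$ there is an $(N,M)$ code with
\begin{equation}
\label{main}
P_e\le\alpha+\beta+e^{-M/K}+\frac{L-1}{N}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The helper will name a short list that is likely to contain $X$, and the encoder will identify $X$ within it.

Let $Q\in\cB^{\alpha}(P_{XU})$ and $\phi\in\cB^{\beta}(P_{UY})$ attain the minima in Definitions \ref{defH} and \ref{defD}. Then each list $\cS_u:=\{x:Q(x,u)>0\}$ has at most $L$ elements, and $\phi(u,y)\le KP_U(u)P_Y(y)$ for all $u,y$. Put
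\[
s(u,y):=\Pr\{X\in\cS_u\mid Y=y\},\qquad c:=1-\alpha-\beta.
\]
By the Markov chain and $Q\le P_{XU}$, we have $\mathbb{E}\,s(U,Y)=\Pr\{X\in\cS_U\}\ge1-\alpha$. Passing from $P_{UY}$ to $\phi$ removes mass at most $\beta$, and $s\le1$, so
\begin{equation}
\label{target}
\sum_{u,y}\phi(u,y)s(u,y)\ge c.
\end{equation}

{\bf Code generation:} Start from $v_0\equiv0$ and $p_0=0$. For $k=1,\dots,M$ in turn, set
\[
v_k(y):=\max\{v_{k-1}(y),s(u_k,y)\},\quad p_k:=\mathbb{E}\,v_k(Y),
\]
where $u_k\in\cU$ is chosen to make $p_k$ as large as possible. Repetitions are allowed. Give each $x\in\cX$ a uniformly random label $e_1(x)\in[1:N]$, independently of the other labels and of the source.

{\bf Encoding:} The encoder sends the label of $X$. On observing $y$, the helper sends the first index $k\in[1:M]$ that maximizes $s(u_k,y)$.

{\bf Decoding:} Given $(i,k)$, the decoder outputs the element of $\cS_{u_k}$ with label $i$ if there is exactly one, and a fixed letter otherwise.

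{\bf Error analysis:} The list named by the helper contains $X$ with probability $\mathbb{E}\,v_M(Y)=p_M$. For $0\le k<M$,
\begin{align}
p_{k+1}-p_k
&\overset{a}{\ge}\sum_{u,y}P_U(u)P_Y(y)\big(s(u,y)-v_k(y)\big)^+\nonumber\\
&\overset{b}{\ge}\frac1K\sum_{u,y}\phi(u,y)\big(s(u,y)-v_k(y)\big)\nonumber\\
&\overset{c}{\ge}\frac{c-p_k}{K}.
\label{step}
\end{align}
Step $a$ holds because the gain from the best $u$ is at least the average gain under $P_U$. Step $b$ uses $P_UP_Y\ge\phi/K$ and then $t^+\ge t$. Step $c$ uses \eqref{target}, $v_k\ge0$ and $\sum_u\phi(u,y)\le P_Y(y)$.

If $p_M<c$, then all the gaps $c-p_k$ are positive, since $p_k$ is nondecreasing. The first gap is at most $1$, and by \eqref{step} each step multiplies the gap by at most $1-1/K\le e^{-1/K}$. Thus, whether or not $p_M<c$,
\begin{equation}
\label{list}
p_M\ge c-e^{-M/K}.
\end{equation}

When $X$ is in the named list, an error requires one of the at most $L-1$ other members to share its label. The list does not depend on the labels, so this has probability at most $(L-1)/N$. Hence some labelling has $P_e\le1-p_M+(L-1)/N$, and \eqref{list} gives \eqref{main}.
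\end{IEEEproof}

\begin{theorem}(Warsi \cite[Theorem 1]{warsi13})
\label{region}
Let $\eps_{11}\ge0$ and $\eps_{11}+2\sqrt{\eps_{11}}<\eps_1<\eps<1$. An $(N,M)$ code with $P_e\le\eps$ exists whenever
\begin{align*}
\log N&\ge H_0^{\eps_{11}}(X|U)-\log(\eps-\eps_1),\\
\log M&\ge D_\infty^{\eps_{11}}(P_{UY}\|P_U\times P_Y)\\
&\qquad+\log\big[-\ln(\eps_1-\eps_{11}-2\sqrt{\eps_{11}})\big].
\end{align*}
\end{theorem}

\begin{IEEEproof}
Take $\alpha=\beta=\eps_{11}$ in Theorem \ref{bound}. The two conditions say that $L/N\le\eps-\eps_1$ and $e^{-M/K}\le\eps_1-\eps_{11}-2\sqrt{\eps_{11}}$. Therefore $P_e\le\eps+\eps_{11}-2\sqrt{\eps_{11}}\le\eps$.
\end{IEEEproof}

\smallskip
{\bf Remark 1:} Ref.~\cite{warsi13} also assumes that the smooth divergence is nonnegative, which is not needed here. The same substitution shows that $2\sqrt{\eps_{11}}$ may be replaced by $\eps_{11}$ throughout Theorem \ref{region}. Avoiding the square root is not itself new: the methods of Refs.~\cite{yq,verdu,wkt,warsi16} also do so.

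{\bf Remark 2:} Theorem \ref{bound} also gives both achievability results for this problem in the journal version \cite{warsi16}. In the notation used there, take $(\alpha,\beta)=(\eps_A,\bar\eps_B)$ for \cite[Theorem 4]{warsi16} and $(\alpha,\beta)=(\eps_A,\eps_B)$ for \cite[Theorem 5]{warsi16}. In the second case \eqref{main} gives $P_e\le2\eps_A+\eps_B+\eps_B^2$, in place of $2\eps_A+4\eps_B$.

\section{Conclusion}
For finite alphabets, the one-shot achievable region of Ref.~\cite{warsi13} follows from a greedy choice of lists and a union bound. The conditional smooth max entropy bounds the length of each list, and the smooth max divergence guarantees the progress made by adding one more.

\end{document}
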